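\documentclass[twoside,leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\Ac}{\mathcal A}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Dirichlet means of the same type, the Markov--Krein identity\\ and stable laws%
\thanks{\textit{AMS subject classifications.} Primary 60G57; secondary 60E07, 62E10.
\textit{Keywords and phrases.} Beta-gamma process, Cauchy distribution, Dirichlet process,
Markov--Krein identity, smoothing transform, stable law.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
The Markov--Krein identity evaluates the Cauchy--Stieltjes transform of a Dirichlet mean when
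the order of the transform equals the concentration $\theta$. At another order $q$ one obtains
the transform of a beta-gamma functional instead. We ask when the identity survives at order $q$
after a change of location and scale, that is, when one base law gives means of the same type at
the concentrations $q$ and $\theta$. We answer this for real-valued means and every pair
$0\le q<\theta$, where concentration $0$ stands for the base law itself. The only assumption is the
logarithmic moment needed for the means to exist. The types of the non-degenerate solutions are in
one-to-one correspondence with the types of the non-degenerate stable laws. The solutions are limits of a
beta-gamma recursion, and we determine which of their absolute moments of positive order are finite.
None has all moments, not even the one that corresponds to the normal law. Finally, a non-degenerate
base law gives means of the same type at three concentrations only if it is Cauchy.
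\end{quote}

\section{Introduction}
Fix a probability measure $H$ on a Polish space $\mathcal Y$. For $t>0$ let $\mu_t$ be a gamma process
with shape $tH$, and put $T_t=\mu_t(\mathcal Y)$ and $P_t=\mu_t/T_t$. Then $P_t$ is the Dirichlet
process of Ferguson (1973) with concentration $t$, and it is independent of the gamma variable $T_t$.
For a real measurable function $g$, the law of the mean $P_t(g)$ depends on $H$ and $g$ only through
the law $F$ of $g$ under $H$, which we call the base law. By Feigin and Tweedie (1989) the mean exists
exactly when
\[
\int\log(1+|x|)F(dx)<\infty .
\]
Let $\FF$ be the class of such laws. We write $M_t(F)$ for a variable distributed as $P_t(g)$, and
$M_0(F)$ for a variable with law $F$, which is the limiting case $t\downarrow0$. The image of $F$
under $x\mapsto ax+b$ is written $aF+b$. Two laws are of the same \emph{type} if they are related in
this way with $a>0$.

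The main tool for studying these means is the Markov--Krein identity of Cifarelli and Regazzini (1990)
[see also Diaconis and Kemperman (1996)]. In Fourier form it reads
\begin{equation}\label{MK}
E\big[(1-iuP_\theta(g))^{-\theta}\big]=E\big[e^{iu\mu_\theta(g)}\big]=e^{-\theta\psi_F(u)},
\qquad \psi_F(u)=\int\log(1-iux)F(dx).
\end{equation}
Here the order of the transform has to match the concentration. James (2003) showed that the transform
of any order $q>0$ is that of a \emph{beta-gamma process} $\mu_{\theta,\theta-q}$, and that
\begin{equation}\label{BG}
\mu_{\theta,\theta-q}\eqd T_qP_\theta\eqd U_{q,\theta-q}\,\mu_\theta\qquad(0<q<\theta),
\end{equation}
where $U_{q,\theta-q}$ is a beta variable and the factors in each product are independent.

For $q\neq\theta$ and non-atomic $H$ this process is not a gamma process. A single functional need not
detect the difference, however. This suggests asking for which $g$ there are constants $a>0$ and $b$ with
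\[
\mu_{\theta,\theta-q}(ag+b)\eqd\mu_q(g),\qquad\text{that is,}\qquad
E\big[(1-iuP_\theta(ag+b))^{-q}\big]=e^{-q\psi_F(u)} .
\]
For such a $g$ the identity~\eqref{MK} holds at a second order, up to location and scale. The transform of order
$q$ determines a law, so the question is to find all $F$, $a$ and $b$ such that
\begin{equation}\label{main}
M_q(F)\eqd aM_\theta(F)+b .
\end{equation}
In Bayesian terms, when can the effect of the concentration on the prior of a mean be reproduced exactly
by relocating and rescaling the base law? By symmetry we may take $q<\theta$, and we also allow $q=0$.

The earlier work that we know of concerns $a=1$, $b=0$. Yamato (1984) found that a Cauchy base law gives
the same Cauchy mean at every concentration. Lijoi and Regazzini (2004) proved a converse for
$(q,\theta)=(0,1)$. Letac and Piccioni (2014) asked whether equality in law at any two concentrations
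forces a Cauchy or degenerate base law, and proved this in several cases, among them integers $q$ and
$\theta$ that differ by one or two. We have not seen~\eqref{main} considered with a free scale and shift.

There is also a connection with the smoothing transform of Durrett and Liggett (1983), whose fixed
points on the line were described by Alsmeyer and Meiners (2013) as mixtures of stable laws. If $b=0$
and $\theta/q$ is an integer $k$, then by~\eqref{BG} the variable $Z=\mu_q(g)$ solves the smoothing equation
$Z\eqd aU_{q,\theta-q}(Z_1+\dots+Z_k)$. If $q=0$, then~\eqref{main} is itself a smoothing equation, with
infinitely many weights. That theory explains why stable laws should appear. In general, though,
the number of summands $\theta/q$ is not an integer, and a fixed point solves our problem only if it
is a functional of a gamma process whose shape has total mass $q$.

\subsection{Preliminaries and outline}
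Throughout, $0\le q<\theta$ are fixed, $u$ is a positive variable, and $\Psi=\Gamma'/\Gamma$. Unless stated otherwise, the symbols $O$,
$o$ and $\sim$ refer to $u\downarrow0$. Each type of non-degenerate stable law contains exactly one
law $S_{\alpha,\beta}$ whose characteristic function on $u>0$ is $e^{-\Lambda_{\alpha,\beta}(u)}$, where
\[
\Lambda_{\alpha,\beta}(u)=
\begin{cases}
u^\alpha\big(1-i\beta\tan\frac{\pi\alpha}{2}\big), & \alpha\ne1,\\[2pt]
u\big(1+i\frac{2\beta}{\pi}\log u\big), & \alpha=1 .
\end{cases}
\]
The \emph{admissible} parameters are $0<\alpha\le2$ and $|\beta|\le1$, with $\beta=0$ if $\alpha=2$. Put
\begin{equation}\label{ab}
a_\alpha=\left[\frac{\Gamma(q+1)\Gamma(\theta+\alpha)}{\Gamma(\theta+1)\Gamma(q+\alpha)}\right]^{1/\alpha},
\qquad
b_{\alpha,\beta}=
\begin{cases}
0,&\alpha\ne1,\\
\frac{2\beta}{\pi}\,[\Psi(q+1)-\Psi(\theta+1)],&\alpha=1 .
\end{cases}
\end{equation}
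Theorem~\ref{classif} attaches to each admissible pair a solution $F_{\alpha,\beta}$ of~\eqref{main} with
these constants, and shows that up to type there are no other non-degenerate solutions in $\FF$. The law
$S_{\alpha,\beta}$ is recovered as the limit in type of $M_t(F_{\alpha,\beta})$ as $t\to\infty$. The Cauchy
law is the member $(\alpha,\beta)=(1,0)$ of this family. Theorem~\ref{three} shows
that it is the only member whose mean has the same type at a third concentration.

We read~\eqref{BG} as a recursion on base laws. Section 2 shows that the recursion preserves
positivity. This is deduced from a theorem of Suffridge (1976) on prestarlike functions. The link
between those functions and Stieltjes transforms is due to Ruscheweyh, Salinas and Sugawa (2009),
and Mergny (2026) used it to show that the Dirichlet means of a fixed concentration are closed under
independent sums, and under independent products when non-negative. Section 3 proves a contraction
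inequality valid for all real $q<\theta$, and solves the linearized recursion.
These steps follow the general pattern of the contraction method [R\"osler (1992)] and of implicit renewal
theory [Goldie (1991)]. Section 4 contains the classification, and Section 5 treats three concentrations.

\section{Some results for gamma and beta-gamma functionals}
Let $\FF_+\subset\FF$ be the class of laws with a finite absolute moment of some positive order. By
Sethuraman (1994), $M_t(F)\eqd\sum_jW_jX_j$, where the $X_j$ are iid $F$ and independent of the stick-breaking weights
$W_j$. Here $\sum_jE[W_j^s]<\infty$ for all $s>0$, and $W_1$ can be arbitrarily close to $1$. It follows that
the law of $M_t(F)$ is in $\FF_+$ if $F$ is, that it has the same mean as $F$ if $F$ has one, and that the
supports of the two laws have the same end points.

To treat $t=0$ together with $t>0$, put $D_t(w)=(1-e^{-tw})/t$ and $D_0(w)=w$. On the half-plane $\re w\ge0$,
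\begin{equation}\label{D}
|D_t'(w)|\le1,\qquad |D_t(w)-w|\le \tfrac t2|w|^2,\qquad |D_t(w)-w+\tfrac t2w^2|\le\tfrac{t^2}6|w|^3 .
\end{equation}
For a real random variable $N$ with characteristic function $\phi_N$, define
\begin{equation}\label{Phi}
\Phi_t[N](u)=E\big[D_t(\log(1-iuN))\big]
=\frac1{\Gamma(t+1)}\int_0^\infty[1-\phi_N(u\xi)]\,\xi^{t-1}e^{-\xi}d\xi .
\end{equation}
The second equality is the gamma integral if $t>0$. If $t=0$ it is Frullani's integral, and we then require the law
of $N$ to be in $\FF$. By uniqueness for Laplace transforms, $\Phi_t[N]$ determines the law of $N$.
The identity~\eqref{MK} becomes
\[
\Phi_t[M_t(F)]=D_t(\psi_F),\qquad t\ge0 .
\]
Since $\psi_F$ is continuous and $\psi_F(0+)=0$, the function $D_t(\psi_F)$ determines $\psi_F$, and hence $F$.

Next define a measure on $(0,1)$ and an operator by
\[
\kappa(dv)=\frac{\Gamma(\theta+1)}{\Gamma(q+1)\Gamma(\theta-q)}\,v^{q-1}(1-v)^{\theta-q-1}dv,
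\qquad Kf(u)=\int_0^1f(uv)\,\kappa(dv).
\]
The total mass of $\kappa$ is $\theta/q\in(1,\infty]$. For $\re s>0$, $K$ multiplies $u^s$ by
\[
m(s)=\int_0^1v^s\kappa(dv)=\frac{\Gamma(\theta+1)\Gamma(q+s)}{\Gamma(q+1)\Gamma(\theta+s)} .
\]
Note that $m(1)=1$, $a_\alpha=m(\alpha)^{-1/\alpha}$ and $b_{1,\beta}=2\beta m'(1)/\pi$. For $q>0$ the relation
$T_q\eqd U_{q,\theta-q}T_\theta$ gives
\[
D_q(\log(1-iux))=\int_0^1 D_\theta(\log(1-iuvx))\,\kappa(dv),
\]
and the case $q=0$ follows by letting $q\downarrow0$. The integrand is at most $\min(2/\theta,uv|x|)$ in
modulus, so Fubini's theorem yields
\begin{equation}\label{BGid}
\Phi_q[M_\theta(F)]=KD_\theta(\psi_F),
\end{equation}
provided, when $q=0$, that the law of $M_\theta(F)$ is in $\FF$. For $q>0$ this is the Fourier form
of~\eqref{BG}; see James (2003, Theorem 4.1) and Lijoi and Regazzini (2004). In particular, every solution
$F\in\FF$ of~\eqref{main} satisfies
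\begin{equation}\label{eq}
D_q(\psi_F)=KD_\theta(\psi_{aF+b}).
\end{equation}

We shall use three elementary estimates. With $r_F=\re\psi_F$,
\begin{gather}
r_F(u)=\tfrac12\int\log(1+u^2x^2)F(dx)\ \ge\ \tfrac13F(|x|\ge1/u),\label{tail}\\
|\psi_F(u)|\le C_su^s\int|x|^sF(dx),\label{mom}\\
|\psi_{F+b}(u)-\psi_F(u)+ibu|\le|b|\,u^{1+s}\Big(|b|^s+\int|x|^sF(dx)\Big).\label{shift}
\end{gather}
The last two hold for $0<s\le1$, and~\eqref{mom} also holds for $1<s\le2$ if $F$ has mean zero. To
obtain~\eqref{shift}, differentiate in $b$ and use $|(1-iy)^{-1}-1|\le|y|^s$.

\begin{prop}\label{compact}
Let $F_n\in\FF$. Suppose that $D_q(\psi_{F_n})$ converges pointwise, and that $|D_q(\psi_{F_n}(u))|\le Cu^s$ for
all $n$ and $u\le1$, where $s>0$. Then $F_n$ converges weakly to a law $F\in\FF_+$. Moreover, for all $a>0$ and $b$,
$\psi_{aF_n+b}\to\psi_{aF+b}$ and $KD_\theta(\psi_{aF_n+b})\to KD_\theta(\psi_{aF+b})$ pointwise.
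\end{prop}

\begin{proof}
Since $D_q(\re w)\le|D_q(w)|$, there is $u_0>0$ such that $r_{F_n}(u)\le2Cu^s$ for all $n$ and $u\le u_0$.
By~\eqref{tail}, the absolute moments of the $F_n$ of some order in $(0,1]$ are bounded. So the sequence is
tight and its limit points are in $\FF_+$. Along a convergent subsequence, the two stated limits follow from
uniform integrability, and from~\eqref{mom} and dominated convergence. All limit points $F$ therefore have the
same $D_q(\psi_F)$, and so they coincide.
\end{proof}

\subsection{Lowering the concentration}
We need the following theorem of Suffridge (1976) [see also Ruscheweyh (1982, Chapter 2)]. Given complex numbers
$c_0=1,c_1,c_2,\dots$, put $f_t(w)=\sum_n(t)_nc_nw^n/n!$, where $(t)_n$ is the rising factorial. Consider the property
\begin{equation}\label{star}
f_t\text{ is analytic and zero-free in }|w|<1,\text{ and }\re\frac{wf_t'(w)}{f_t(w)}>-\frac t2\text{ there.}
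\end{equation}
\emph{If~\eqref{star} holds for $t=\theta$, then it holds for every $t\in(0,\theta)$.} In the usual terminology, a function
that is prestarlike of order $1-\theta/2$ is prestarlike of every larger order below $1$.

\begin{prop}\label{lower}
For each $F\in\FF_+$ there is a unique $\RR F\in\FF_+$ with $M_q(\RR F)\eqd M_\theta(F)$. It satisfies
\begin{equation}\label{rec}
D_q(\psi_{\RR F})=KD_\theta(\psi_F).
\end{equation}
The map $\RR$ commutes with affine maps and preserves the end points of the support.
\end{prop}

\begin{proof}
By the facts above, only existence needs proof. For $q=0$ take the law of $M_\theta(F)$. So let $q>0$.

Suppose first that $F$ is carried by $[-k,k]$, and let $M=M_\theta(F)$. For $y>0$ put
$\rho=(y^2+k^2)^{1/2}$ and $f_t(w)=E[(1-w(M+iy)/\rho)^{-t}]$. The Markov--Krein identity for bounded
functions is an identity of power series, so it holds for complex $g$ and gives
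\[
f_\theta(w)=\exp\Big\{-\theta\int\log\big(1-w(x+iy)/\rho\big)F(dx)\Big\}.
\]
As $\re[\zeta/(1-\zeta)]>-1/2$ for $|\zeta|<1$, property~\eqref{star} holds for $t=\theta$, and hence for $t=q$. Because
$f_{q+1}=f_q+wf_q'/q$, this says that $f_q\ne0$ and $\re(f_{q+1}/f_q)>1/2$ in the unit disc.

Now fix $z$ with $\im z>0$, and put $J_t(z)=E[(z-M)^{-t}]$. For large $y$ the point $w=\rho/(z+iy)$ is in the
unit disc, and $f_t(w)=(z+iy)^tJ_t(z)$. Therefore $J_q(z)\ne0$, and $h=J_{q+1}/J_q$ satisfies
$\re[(z+iy)h(z)]>1/2$. Dividing by $y$ and letting $y\to\infty$ gives $\im h(z)\le0$. Near infinity $h$ has a
convergent expansion $z^{-1}+O(z^{-2})$ with real coefficients. By the Nevanlinna representation,
$h(z)=\int(z-x)^{-1}G(dx)$ for a compactly supported probability measure $G$. Since $h=-J_q'/(qJ_q)$,
integration gives $J_q(z)=\exp\{-q\int\log(z-x)G(dx)\}$. Taking $z=i/u$ and conjugating, we get
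$\Phi_q[M]=D_q(\psi_G)$. Thus $M\eqd M_q(G)$.

For general $F\in\FF_+$, let $F_n$ be the image of $F$ under $x\mapsto x1_{\{|x|\le n\}}$. Then
$\psi_{F_n}\to\psi_F$, and $|\psi_{F_n}(u)|\le Cu^s$ for some $s>0$, uniformly in $n$. Hence
$D_q(\psi_{\RR F_n})=KD_\theta(\psi_{F_n})$ is bounded by $Cm(s)u^s$ and tends to $KD_\theta(\psi_F)$.
Proposition~\ref{compact} gives $G\in\FF_+$ with $D_q(\psi_G)=KD_\theta(\psi_F)$, and
$M_q(G)\eqd M_\theta(F)$ by~\eqref{BGid}.
\end{proof}

Within $\FF_+$, equation~\eqref{main} is thus the fixed point equation $F=a\RR F+b$.

\section{Properties of the beta-gamma recursion}
For $q>0$, one step of~\eqref{rec} raises a characteristic function to the power $\theta/q$ and then averages over a
random scale. A non-integer power depends on a branch of the logarithm, so two characteristic functions can be close
at a point where their powers are not. We get around this by joining two base laws by a path and
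following the whole path through the recursion. By Proposition~\ref{lower}, the characteristic functions
along the path never vanish.

\begin{prop}\label{contract}
For $F,G\in\FF_+$ and $n\ge0$,
\[
|D_q(\psi_{\RR^nF})-D_q(\psi_{\RR^nG})|\le K^n|\psi_F-\psi_G| .
\]
\end{prop}

\begin{proof}
For $0\le\lambda\le1$ let $\psi_{n,\lambda}$ be the function $\psi$ of the law $\RR^n(\lambda F+(1-\lambda)G)$, where in this proof
the sum denotes a mixture. Put $\Delta_n=K^n|\psi_F-\psi_G|$, which is bounded on bounded intervals
by~\eqref{mom}. We show by induction that $D_q(\psi_{n,\lambda}(u))$ and $D_\theta(\psi_{n,\lambda}(u))$ are both
Lipschitz in $\lambda$ with constant $\Delta_n(u)$.

For $n=0$ this follows from~\eqref{D}, since $\psi_{0,\lambda}$ is affine in $\lambda$. If it holds for $n$, then~\eqref{rec} gives
the statement for $D_q$ at level $n+1$. We claim that $\psi_{n+1,\lambda}(u)$ is itself Lipschitz in $\lambda$, with some constant.
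This is clear if $q=0$. If $q>0$, the function $\exp\{-q\psi_{n+1,\lambda}(u)\}$ is jointly continuous and zero-free on
$[0,1]\times[0,\infty)$, and equals $1$ at $u=0$. It therefore has a jointly continuous logarithm that vanishes at $u=0$, and
by continuity in $u$ this logarithm is $-q\psi_{n+1,\lambda}(u)$. A continuous logarithm of a zero-free Lipschitz function
on $[0,1]$ is Lipschitz, which proves the claim. Finally, for almost all $\lambda$,
\[
|\partial_\lambda D_\theta(\psi_{n+1,\lambda})|
=\big|e^{-(\theta-q)\psi_{n+1,\lambda}}\big|\,|\partial_\lambda D_q(\psi_{n+1,\lambda})|\le\Delta_{n+1},
\]
because $\re\psi_{n+1,\lambda}\ge0$.
\end{proof}

For a scale $a>0$ write $K_af(u)=Kf(au)$ and $\chi(s)=a^sm(s)$. Then $\chi(\alpha)=1$ exactly when $a=a_\alpha$.

\begin{prop}\label{chi}
The map $\alpha\mapsto a_\alpha$ is an increasing bijection from $(0,2]$ onto $(0,a_2]$, with $a_1=1$ and
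$a_2=\sqrt{(\theta+1)/(q+1)}$. If $a=a_\alpha$ with $0<\alpha\le2$, then $\chi'(\alpha)<0$.
\end{prop}

\begin{proof}
Let $l=\log m$ and $j(\alpha)=\alpha l'(\alpha)-l(\alpha)$. Then $\chi'(\alpha)=j(\alpha)/\alpha$ and
$(\log a_\alpha)'=-j(\alpha)/\alpha^2$. Since $l$ is convex, $j$ is non-decreasing. Also
\[
j(2)=\int_q^\theta\Big[\frac1{t+1}-2\Psi'(t+2)\Big]dt<0,
\]
because $2\Psi'(t+2)>2/(t+2)\ge1/(t+1)$. So $j<0$ on $(0,2]$. Lastly $a_\alpha\to0$ as $\alpha\downarrow0$,
since $m(0+)=\theta/q>1$.
\end{proof}

For each $\alpha\in(0,2]$ we now fix $p=p(\alpha)\in(\alpha,3\alpha/2]$ such that $\chi(p)<1$ when $a=a_\alpha$.
For $\alpha=1$ we take $p=3/2$.

\begin{prop}\label{iterate}
Let $(\alpha,\beta)$ be admissible, let $a=a_\alpha$ and $b=b_{\alpha,\beta}$, and put $\TT F=a\RR F+b$. Let $F$ and $G$ have
finite absolute moments of all orders in $(0,\alpha)$. If $\psi_F-\psi_G=o(u^\alpha)$, then for every $\epsilon>0$ there is $C$ such that
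\begin{equation}\label{it}
|D_q(\psi_{\TT^nF}(u))-D_q(\psi_{\TT^nG}(u))|\le\epsilon u^\alpha+C(1+n)^{3/2}\chi(p)^nu^p
\end{equation}
for all $n$ and $u$. If $\psi_F-\psi_G=O(u^p)$, one may take $\epsilon=0$.
\end{prop}

\begin{proof}
The hypothesis and~\eqref{mom} give $|\psi_F-\psi_G|\le\epsilon u^\alpha+Cu^p$ for all $u>0$. If $\alpha\ne1$, then
$\TT^nF=\RR^n(a^nF)$ and $\psi_{a^nF}(u)=\psi_F(a^nu)$. If $\alpha=1$, then $\TT^nF=\RR^n(F+nb)$,
and~\eqref{shift} with $s=1/2$ gives
\[
|\psi_{F+nb}(u)-\psi_{G+nb}(u)|\le\epsilon u+C(1+n)^{3/2}u^{3/2}.
\]
In both cases Proposition~\ref{contract} yields~\eqref{it}.
\end{proof}

It remains to solve the linearized equation. Let $\Ac_\sigma$ be the class of continuous functions $f$ on $(0,\infty)$ such that
$u^{-s}f(u)$ is bounded for each $s\in(0,\sigma)$. For such $f$ the Mellin transform
\[
\tilde f(s)=\int_0^\infty f(u)u^{-s-1}du
\]
is analytic in $0<\re s<\sigma$ and bounded on closed substrips. The operator $K_a$ preserves $\Ac_\sigma$ and multiplies
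the Mellin transform by $\chi$.

\begin{prop}\label{renewal}
Let $0<\alpha\le2$ and $a=a_\alpha$. If $f\in\Ac_\alpha$ and $f-K_af\in\Ac_{2\alpha}$, then
$f(u)=cu^\alpha+o(u^\alpha)$ for some complex $c$.
\end{prop}

\begin{proof}
Put $h=f-K_af$. The measure $(av)^\alpha\kappa(dv)$ is a probability with a density, so
$|\chi(\alpha+i\tau)|<1$ for real $\tau\ne0$. By Stirling's formula, $\chi(s)=O(|\im s|^{q-\theta})$ as
$|\im s|\to\infty$, uniformly in vertical strips. Hence there is $\eta\in(0,\alpha)$ such that $\alpha$ is the only zero of
$1-\chi$ in $|\re s-\alpha|\le\eta$. This zero is simple by Proposition~\ref{chi}. Choose $n$ with $n(\theta-q)>1$. Mellin
inversion gives
\[
K_a^nf(u)=\frac1{2\pi i}\int_{\re s=\alpha-\eta}\frac{\chi(s)^n\,\tilde h(s)}{1-\chi(s)}\,u^s\,ds,
\]
and the integral converges absolutely. Moving the line to $\re s=\alpha+\eta$ shows that
$K_a^nf=cu^\alpha+O(u^{\alpha+\eta})$. Finally, $f-K_a^nf=\sum_{k<n}K_a^kh\in\Ac_{2\alpha}$.
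\end{proof}

\section{Dirichlet means of the same type and stable laws}
We first find the behaviour at the origin of an arbitrary solution. We use Landau's theorem, which says that the Laplace
transform of a positive measure is singular at the real point of its abscissa of convergence, if that abscissa is finite
[Widder (1941, Chapter II)]. We also use the formula
\begin{equation}\label{mellin}
\tilde r_F(s)=\frac{\pi}{2s\sin(\pi s/2)}\int|x|^sF(dx),\qquad0<s<2,
\end{equation}
which follows from Fubini's theorem. For $s\ge2$ the integral $\tilde r_F(s)$ diverges unless $F=\delta_0$.

\begin{prop}\label{necessary}
Let $F\in\FF$ be a non-degenerate solution of~\eqref{main} with $a>0$. Let $\alpha$ be the supremum of those $s\in[0,2]$ for which
$\int|x|^sF(dx)<\infty$. Then $\alpha>0$ and $a=a_\alpha$. If $\alpha\ne1$, translate $F$ so that $b=0$. Then, in all cases,
\begin{equation}\label{asym}
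\psi_F(u)=cu^\alpha+\frac{ib}{m'(1)}\,u\log u+o(u^\alpha)
\end{equation}
for some complex $c$.
\end{prop}

\begin{proof}
Write $\psi=\psi_F$ and $r=r_F$. To prove $\alpha>0$ we may suppose that $\int x^2F(dx)=\infty$, so that $u^2=o(r)$. By the
Cauchy--Schwarz inequality and the bound $\arctan^2y\le C\log(1+y^2)$,
\[
|\im\psi(u)|\le Au+C\,F(|x|>A)^{1/2}\,r(u)^{1/2}\qquad\text{for every }A>0 .
\]
Thus $|\psi|^2=o(r)$, and $\re D_t(\psi)\sim r$ by~\eqref{D}. The same holds for $aF+b$ in place of $F$. The inequality
\[
\log(1+y^2)\le(1+\epsilon)\log(1+(y+z)^2)+(1+1/\epsilon)z^2,
\]
with $y=aux$ and $z=bu$, gives $r_{aF+b}(u)\ge(1+o(1))\,r(au)$. Choose $\delta\in(0,1)$ with $a\delta<1$ and
$\kappa([\delta,1))>1$, and take real parts in~\eqref{eq}. As $\re D_\theta(\psi_{aF+b})\ge0$ and $r$ is increasing, we obtain
\[
r(u)\ge(1+o(1))\,\kappa([\delta,1))\,r(a\delta u).
\]
Iterating this gives $r(u)=O(u^s)$ for some $s>0$, and so $\alpha>0$ by~\eqref{tail}.

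Translating $F$ by $d$ changes $b$ into $b+(1-a)d$. If $\alpha>1$, centre $F$; taking means in~\eqref{main} then gives $b=0$.
If $\alpha\le1$ and $a\ne1$, translate $F$ so that $b=0$. Now $b\ne0$ can occur only if $a=1$ and $\alpha\le1$.
By~\eqref{mom}, $\psi$ and $\psi_{aF+b}$ are in $\Ac_\alpha$. From~\eqref{eq}, \eqref{D} and~\eqref{shift},
\begin{equation}\label{lin}
\psi(u)-K_a\psi(u)=-ibu+O(u^{2s})\qquad\text{for every }s\in(0,\alpha).
\end{equation}
Taking real parts shows that $r-K_ar\in\Ac_{2\alpha}$. Hence $(1-\chi)\tilde r$ extends analytically to $0<\re s<2\alpha$.
But $\tilde r$ is singular at $\alpha$, by~\eqref{mellin} and Landau's theorem. Therefore $\chi(\alpha)=1$, that is,
$a=a_\alpha$. By Proposition~\ref{chi}, $a=1$ exactly when $\alpha=1$.

If $b=0$, Proposition~\ref{renewal} with $f=\psi$ gives~\eqref{asym}. Otherwise $a=\alpha=1$. The function
$\ell(u)=u\log u\,1_{\{u\le1\}}$ is in $\Ac_1$, and $\ell-K\ell=-m'(1)u$ on $(0,1]$. By~\eqref{lin},
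Proposition~\ref{renewal} applies to $f=\psi-ib\ell/m'(1)$, and~\eqref{asym} follows again.
\end{proof}

\begin{thm}\label{classif}
Let $0\le q<\theta$, and let $a_\alpha$ and $b_{\alpha,\beta}$ be as in~\eqref{ab}. For each admissible $(\alpha,\beta)$ there is a
non-degenerate law $F_{\alpha,\beta}\in\FF_+$, depending on $q$ and $\theta$, such that the following statements hold.
\begin{enumerate}
\item[(i)] $M_q(F_{\alpha,\beta})\eqd a_\alpha M_\theta(F_{\alpha,\beta})+b_{\alpha,\beta}$, and
$\psi_{F_{\alpha,\beta}}=\Lambda_{\alpha,\beta}+O(u^p)$, where $p=p(\alpha)>\alpha$.
\item[(ii)] If $F\in\FF$ and $\psi_F=\Lambda_{\alpha,\beta}+o(u^\alpha)$, then the iterates of $F$ under
$\TT F=a_\alpha\RR F+b_{\alpha,\beta}$ converge weakly to $F_{\alpha,\beta}$.
\item[(iii)] As $t\to\infty$, the law of $t^{1-1/\alpha}M_t(F_{\alpha,\beta})$ if $\alpha\ne1$, or of
$M_t(F_{1,\beta})-\frac{2\beta}\pi\log t$ if $\alpha=1$, converges to $S_{\alpha,\beta}$.
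\item[(iv)] For non-degenerate $F\in\FF$, the means $M_q(F)$ and $M_\theta(F)$ are of the same type if and only if $F$ is of
the type of some $F_{\alpha,\beta}$. The pair $(\alpha,\beta)$ is then unique.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\Lambda=\Lambda_{\alpha,\beta}$, $a=a_\alpha$ and $b=b_{\alpha,\beta}$. By~\eqref{tail}, any law with
$\psi_F=\Lambda+o(u^\alpha)$ has finite absolute moments of all orders in $(0,\alpha)$.

(i) Let $F_0$ be the stable law with exponent $\Lambda/\Gamma(\alpha)$ if $\alpha\ne1$, and with exponent
$\Lambda(u)-2i\beta\Psi(1)u/\pi$ if $\alpha=1$. Formula~\eqref{Phi} with $t=0$, and the bound $|1-e^{-w}-w|\le|w|^2/2$ for
$\re w\ge0$, show that $\psi_{F_0}=\Lambda+O(u^p)$. Put $F_n=\TT^nF_0$. By~\eqref{rec}, \eqref{D} and~\eqref{shift},
\[
D_q(\psi_{F_1})=K_a\Lambda-ibu+O(u^p)=\Lambda+O(u^p).
\]
For $\alpha\ne1$ the last step uses $\chi(\alpha)=1$. For $\alpha=1$ it uses
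$K\Lambda=\Lambda+2i\beta m'(1)u/\pi=\Lambda+ibu$. Inverting $D_q$ near $0$ gives $\psi_{F_1}-\psi_{F_0}=O(u^p)$. So~\eqref{it}
holds for $F_1$ and $F_0$ with $\epsilon=0$, and its right side is summable in $n$. It follows that $D_q(\psi_{F_n})$ converges pointwise
and equals $\Lambda+O(u^p)$ uniformly in $n$. By Proposition~\ref{compact}, $F_n$ converges to a law
$F_{\alpha,\beta}\in\FF_+$, and we may pass to the limit in $D_q(\psi_{F_{n+1}})=KD_\theta(\psi_{aF_n+b})$. Hence
$\TT F_{\alpha,\beta}=F_{\alpha,\beta}$ and $\psi_{F_{\alpha,\beta}}=\Lambda+O(u^p)$. No point mass has this expansion.

(ii) Apply~\eqref{it} with $G=F_{\alpha,\beta}$, let $n\to\infty$ and then $\epsilon\downarrow0$, and use
Proposition~\ref{compact}.

(iii) Let $g$ have law $F_{\alpha,\beta}$. By~\eqref{MK} and (i), the law of $t^{-1/\alpha}\mu_t(g)$, or of
$\mu_t(g)/t-\frac{2\beta}\pi\log t$ if $\alpha=1$, tends to $S_{\alpha,\beta}$. It remains to note that $P_t(g)=\mu_t(g)/T_t$ and that
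$(t/T_t-1)\log t\to0$ in probability.

(iv) Sufficiency follows from (i). Uniqueness of $(\alpha,\beta)$ follows from (iii) and the convergence of types theorem.

For necessity, let $F$ solve~\eqref{main} with some constants $a>0$ and $b$. Normalize $F$ as in Proposition~\ref{necessary}, and let
$\Lambda^*$ be the sum of the first two terms on the right of~\eqref{asym}. As $n\to\infty$,
\[
n\psi_F(n^{-1/\alpha}u)+\frac{ib}{m'(1)}\,u\log n\ \longrightarrow\ \Lambda^*(u).
\]
So $e^{-\Lambda^*}$ is the characteristic function of a limit of normalized sums of iid variables, and this limit is stable or
degenerate. Comparing with the form of stable characteristic functions gives
$\Lambda^*(u)=\Lambda_{\alpha,\beta}(\sigma u)-idu$. Here $(\alpha,\beta)$ is admissible, $\sigma\ge0$, and $d$ is real and vanishes
unless $\alpha=1$. The coefficient of $u\log u$ shows that $b=\sigma b_{\alpha,\beta}$.

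Replace $F$ by $F-d$. This leaves $a$ and $b$ unchanged, and by~\eqref{shift} we now have
$\psi_F(u)=\Lambda_{\alpha,\beta}(\sigma u)+o(u^\alpha)$. If $\sigma=0$, then $F$ and $\delta_0$ are both fixed by
$a_\alpha\RR$, and~\eqref{it} forces $F=\delta_0$, which was excluded. So $\sigma>0$. Then $F/\sigma$ is fixed by $\TT$ and
satisfies the hypothesis of (ii). Hence $F/\sigma=F_{\alpha,\beta}$.
\end{proof}

\begin{rem}
For prescribed $a>0$ and real $b$, it follows that~\eqref{main} has a non-degenerate solution if and only if
$a\le\sqrt{(\theta+1)/(q+1)}$. The standard Cauchy law has $\psi_F(u)=\log(1+u)$ and is a solution by Yamato (1984), so it
is $F_{1,0}$. The constants $a=1$, $b=0$ considered by Letac and Piccioni (2014) force $(\alpha,\beta)=(1,0)$, and so admit only Cauchy
and degenerate solutions. All the other types need a change of scale or location.
\end{rem}

\begin{rem}\label{half}
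If $\alpha<1$ and $\beta=\pm1$, the starting law $F_0$ is carried by $[0,\infty)$ or by $(-\infty,0]$. By
Proposition~\ref{lower} the same is true of every $F_n$, and hence of $F_{\alpha,\beta}$.
\end{rem}

For $\alpha=2$, statement (ii) is a central limit theorem: it applies to every $F$ with mean $0$ and variance $2$. The next result shows
that its limit is heavy-tailed. When $a=a_2$, the function $\chi$ is log-convex on $(0,\infty)$, tends to infinity with $s$, and satisfies
\[
\chi(2)=1,\qquad\chi(3)=\frac{(q+2)\sqrt{\theta+1}}{(\theta+2)\sqrt{q+1}}<1 .
\]
So $\chi(s)=1$ has exactly one root $p^*>2$, and in fact $p^*>3$.

\begin{prop}\label{moments}
Let $s>0$. If $\alpha<2$, then $\int|x|^sF_{\alpha,\beta}(dx)$ is finite if and only if $s<\alpha$. The law $F_{2,0}$ is symmetric,
and $\int|x|^sF_{2,0}(dx)$ is finite if and only if $s<p^*$. Consequently, if $F$ is non-degenerate and has moments of all
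orders, then no two of the means $M_t(F)$, $t\ge0$, are of the same type.
\end{prop}

\begin{proof}
For $\alpha<2$ use~\eqref{mellin} and $r_{F_{\alpha,\beta}}(u)\sim u^\alpha$. Now let $F=F_{2,0}$ and $a=a_2$. The reflection of
$F$ is fixed by $\TT$, so it equals $F$ by Theorem~\ref{classif}(ii). Thus $\psi=\psi_F=r_F=u^2+O(u^p)$. This gives
$\int x^2F(dx)=2$ and
\[
\tfrac12(1-\log2)\,F(|x|\ge1/u)\le\tfrac12\int\big[u^2x^2-\log(1+u^2x^2)\big]F(dx)=O(u^p).
\]
So the supremum $\sigma$ of the orders of the finite absolute moments of $F$ exceeds $2$.

Suppose that $\sigma=\infty$. The cumulants $t(k-1)!\int x^kF(dx)$ of $\mu_t(g)$ are non-negative. Hence, for even $n$,
\[
\pi_n(t)=(t+1)_{n-1}E[M_t(F)^n]=E[\mu_t(g)^n]/t
\]
is a polynomial in $t$ with non-negative coefficients, and the first expression is also valid at $t=0$. Equation~\eqref{main} gives
$\pi_n(q)=\chi(n)\pi_n(\theta)$. So $\chi(n)\le1$ for all even $n\ge2$, which is false.

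Thus $2<\sigma<\infty$. For every $s\in(2,\sigma)$, Taylor's formula shows that $\psi$ is a polynomial in $u^2$ without constant term,
plus $O(u^s)$. Since $D_t(w)-w$ vanishes to second order at $0$, the function
\[
h=\psi-K_a\psi=K_a\big(D_\theta(\psi)-\psi\big)-\big(D_q(\psi)-\psi\big)
\]
is a polynomial in $u^2$ plus $O(u^{s+2})$. Therefore $\tilde h$ is meromorphic in $0<\re s<\sigma+2$, with at most simple poles at the even
integers and no others. By~\eqref{mellin},
\[
(1-\chi(s))\int|x|^sF(dx)=\frac{2s}\pi\sin\frac{\pi s}2\;\tilde h(s),
\]
and the right side is analytic in that strip. By Landau's theorem the moment function is singular at $\sigma$, so it has a pole there.
Hence $\chi(\sigma)=1$, so that $\sigma=p^*$, and the moment of order $p^*$ is infinite. The last assertion now follows from
Theorem~\ref{classif}(iv).
\end{proof}

\begin{rem}
Take $q=0$ and $\theta=1$. Then $m(s)=1/s$, $a_\alpha=\alpha^{1/\alpha}$ and $p^*=4$. In this case the solutions with
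$\alpha=1$ can be identified. Let $U$ be uniform on $(0,1)$ and put $\mathcal E=-U\log U-(1-U)\log(1-U)$. Let $W$ be the limit of the
centred and normalized total path length of a random recursive tree. Dobrow and Fill (1999) characterize it as the solution with
mean zero and finite variance of
\[
W\eqd U(1+W_1)+(1-U)W_2-\mathcal E,
\]
where subscripts denote independent copies. Let $S$ have law $S_{1,\beta}$ and be independent of $W$. Put $\gamma=2\beta/\pi$, and let $F$ be
the law of $X=S-\gamma W$. Given $U$, we have $US_1+(1-U)S_2\eqd S+\gamma\mathcal E$. Hence
$X\eqd U(X_1-\gamma)+(1-U)X_2$, and iterating this produces the stick-breaking series for $M_1(F-\gamma)$. So
$X\eqd M_1(F)-\gamma$. By~\eqref{Phi}, $\psi_F=\Lambda_{1,\beta}+i\gamma\Psi(1)u+o(u)$. Theorem~\ref{classif}(ii) now shows that
$F_{1,\beta}$ is a translate of the law of $S-2\beta W/\pi$.
\end{rem}

\section{Can three concentrations give the same type?}
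The leading term of $\psi_F$ fixes the constants $a$ and $b$ for every pair of concentrations. The term of order $u^{2\alpha}$ can be
adjusted to fit one pair. We show that fitting two pairs would put three points of a strictly convex graph on a line, except
in the Cauchy case.

\begin{thm}\label{three}
Let $F\in\FF$ be non-degenerate and let $0\le t_1<t_2<t_3$. The means $M_{t_1}(F)$, $M_{t_2}(F)$ and $M_{t_3}(F)$ are all of the
same type if and only if $F$ is a Cauchy law.
\end{thm}

\begin{proof}
Sufficiency is the result of Yamato (1984). For necessity, by Theorem~\ref{classif} we may assume that $F$ is the law $F_{\alpha,\beta}$ for the pair
$(q,\theta)=(t_1,t_2)$. Then $\psi=\psi_F=\Lambda+O(u^p)$ with $\Lambda=\Lambda_{\alpha,\beta}$. Suppose that
$(\alpha,\beta)\ne(1,0)$.

Put $c_t=[\Gamma(t+1)/\Gamma(t+\alpha)]^{1/\alpha}$. Propositions~\ref{necessary} and~\ref{moments} show that the scale constant of
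the pair $(t_1,t_j)$ is $c_{t_1}/c_{t_j}$. So there are constants $b_t$ and a variable $N$, with law in $\FF_+$, such that
\[
M_t(F)+b_t\eqd c_tN,\qquad t\in\{t_1,t_2,t_3\}.
\]
Let $f_t=D_t(\psi_{F+b_t})=\Phi_t[c_tN]$. By~\eqref{Phi}, for small $\re s>0$,
\[
\tilde f_t(s)=w_t(s)\int_0^\infty[1-\phi_N(\xi)]\,\xi^{-s-1}d\xi,\qquad
w_t(s)=c_t^s\,\frac{\Gamma(t+s)}{\Gamma(t+1)} .
\]
Hence the Mellin transforms $A_j$ of $f_{t_j}-f_{t_1}$, for $j=2,3$, satisfy
\begin{equation}\label{cross}
(w_{t_3}-w_{t_1})A_2=(w_{t_2}-w_{t_1})A_3 .
\end{equation}
This identity persists under meromorphic continuation. We compare residues at $s=2\alpha$.

\smallskip
\emph{The case $\alpha\ne1$.} We may take $b_{t_1}=b_{t_2}=0$. If $\alpha>1$, then $F$ has mean zero because
$c_{t_1}\ne c_{t_2}$, and so $b_{t_3}=0$ as well. Write $\Lambda(u)=cu^\alpha$. By~\eqref{D} and~\eqref{shift}, for some $\eta>0$,
\[
f_t(u)=\psi(u)-ib_tu-\tfrac t2c^2u^{2\alpha}+O(u^{2\alpha+\eta}).
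\]
For $\alpha<1$ this uses $1+\alpha>2\alpha$. So $A_j$ is meromorphic in $0<\re s<2\alpha+\eta$. Its pole at $2\alpha$ is at most simple,
with residue $\frac12(t_j-t_1)c^2+ib_{t_j}1_{\{\alpha=1/2\}}$. With $\omega(t)=w_t(2\alpha)$, identity~\eqref{cross} gives
\begin{equation}\label{res}
[\omega(t_3)-\omega(t_1)](t_2-t_1)c^2
=[\omega(t_2)-\omega(t_1)]\big[(t_3-t_1)c^2+2ib_{t_3}1_{\{\alpha=1/2\}}\big].
\end{equation}
We claim that the three points $(t_j,\omega(t_j))$ are collinear. This is immediate if $\alpha\ne1/2$. If $\alpha=1/2$ and $|\beta|<1$, take real
parts in~\eqref{res} and note that $\re c^2=1-\beta^2\ne0$. If $\alpha=1/2$ and $|\beta|=1$, then by Remark~\ref{half} the supports of
all the $M_t(F)$ share a finite end point $x_0$, and $(x_0+b_t)/c_t$ takes the same value for the three $t$. The first two values give $x_0=0$, and the third gives
$b_{t_3}=0$. This proves the claim.

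On the other hand, Gauss's formula for ${}_2F_1(-\alpha,-\alpha;t;1)$ gives, for $t>0$,
\[
\omega(t)=\frac{\Gamma(t+1)\Gamma(t+2\alpha)}{\Gamma(t+\alpha)^2}
=t+\alpha^2+\sum_{n\ge2}\frac{[(-\alpha)_n]^2}{n!\,(t+1)_{n-1}} .
\]
Every term is convex in $t$, and the term $n=2$ is strictly convex because $\alpha\ne1$. As $\omega$ is continuous at $0$, it is strictly
convex on $[0,\infty)$. This is a contradiction.

\smallskip
\emph{The case $\alpha=1$, $\beta\ne0$.} Put $\gamma=2\beta/\pi$ and $L=\log u-i/\gamma$, so that $\Lambda(u)=i\gamma uL$. Here
$c_t=1$. By~\eqref{asym}, the shift of each pair is determined by the coefficient of $u\log u$ in $\psi$. So we may take
$b_t=-\gamma y_t$ with $y_t=\Psi(t+1)$.

We need the derivative of $\psi$. Since $|\psi''(u)|\le2r_F(u)/u^2$, the function $\psi-\Lambda$ is $O(u^{3/2})$ and its second derivative is
$O(1/u)$. Taylor's formula with step $u^{5/4}$ then gives
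\[
\psi'(u)=i\gamma(L+1)+O(u^{1/4}).
\]
Next expand $\psi_{F+b}$ to second order in $b$. Using $\int(1-iux)^{-1}F(dx)=1-u\psi'(u)$ and
$|(1-iy)^{-2}-1|\le2|y|^{1/2}$, we find
\[
\psi_{F+b}(u)=\psi(u)-ibu+ibu^2\psi'(u)+\tfrac12b^2u^2+O(u^{5/2}).
\]
Together with~\eqref{D} this yields
\[
f_t(u)=\psi(u)+i\gamma y_tu+\gamma^2u^2\Big[y_t(L+1)+\tfrac12y_t^2+\tfrac t2(L+y_t)^2\Big]+O(u^{9/4}).
\]
Since $\Psi(t+2)=y_t+1/(t+1)$, the expression in square brackets equals $Q_t-\frac12L^2-L$, where
\[
Q_t=\frac{t+1}2\,\big(L+\Psi(t+2)\big)^2-\frac1{2(t+1)} .
\]
The terms that do not depend on $t$ cancel in $A_j$, and the term $i\gamma y_tu$ produces a pole only at $s=1$. So $A_j$ is meromorphic in
$0<\re s<9/4$, and its pole at $2$ comes from $Q_t$.

Put $z=s-2$. The integral $\int_0^1u^{-z-1}(\log u)^kdu$ continues to $-k!/z^{k+1}$. Hence, as $z\to0$, the continuation of
$\int_0^1Q_t\,u^{-z-1}du$ equals
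\[
-\frac{e^{-iz/\gamma}}{z^3}\,(t+1)e^{\Psi(t+2)z}+\frac1{2(t+1)z}+O(1).
\]
Also $w_t(s)=(t+1)e^{\Psi(t+2)z}\big[1+\frac12\Psi'(t+2)z^2+O(z^3)\big]$. The last display therefore equals
\[
-\frac{e^{-iz/\gamma}}{z^3}\,w_t(s)+\frac{\omega_1(t)}{2z}+O(1),\qquad
\omega_1(t)=(t+1)\Psi'(t+2)+\frac1{t+1}=(t+1)\Psi'(t+1).
\]
Thus
\[
\gamma^{-2}A_j(s)=-\frac{e^{-iz/\gamma}}{z^3}\,[w_{t_j}(s)-w_{t_1}(s)]
+\frac{\omega_1(t_j)-\omega_1(t_1)}{2z}+O(1).
\]
The first terms cancel exactly in~\eqref{cross}. As $w_t(2)=t+1$, the remaining residues show that the three points
$(t_j,\omega_1(t_j))$ are collinear. But integrating by parts in $\Psi'(x)=\int_0^\infty e^{-xv}v(1-e^{-v})^{-1}dv$ gives
\[
\omega_1(t)=1+\int_0^\infty e^{-(t+1)v}\,\frac{d}{dv}\Big(\frac v{1-e^{-v}}\Big)dv,
\]
and $v/(1-e^{-v})$ is strictly increasing. So $\omega_1$ is strictly convex, which is again a contradiction.

Hence $(\alpha,\beta)=(1,0)$, and $F$ is Cauchy.
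\end{proof}

\section{Closing Remarks}
Suppose that a non-degenerate base law in $\FF$ is specified only up to location and scale. If it has all moments, the law of the
mean determines the concentration, by Proposition~\ref{moments}. If it is not Cauchy, the law of the mean leaves at most two possible concentrations, by
Theorem~\ref{three}. By Theorem~\ref{classif}, every pair of concentrations occurs in this way, and it does so for exactly one type of base law for each
non-Cauchy stable type.

Two features of the Dirichlet process were essential. The beta-gamma representation~\eqref{BG} makes a change of order a
multiplicative convolution with an explicit Mellin transform. Suffridge's theorem keeps the resulting recursion among probability measures.
The second of these is a one-dimensional result, and we make no claim about the existence of analogous solutions for vector-valued $g$.

\section*{References}
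\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Alsmeyer, G. and Meiners, M.} (2013). Fixed points of the smoothing transform: two-sided solutions.
\textit{Probab. Theory Related Fields} \textbf{155} 165--199.

\textsc{Cifarelli, D. M. and Regazzini, E.} (1990). Distribution functions of means of a Dirichlet process.
\textit{Ann. Statist.} \textbf{18} 429--442.

\textsc{Diaconis, P. and Kemperman, J.} (1996). Some new tools for Dirichlet priors. In
\textit{Bayesian Statistics 5}, 97--106. Oxford University Press.

\textsc{Dobrow, R. P. and Fill, J. A.} (1999). Total path length for random recursive trees.
\textit{Combin. Probab. Comput.} \textbf{8} 317--333.

\textsc{Durrett, R. and Liggett, T. M.} (1983). Fixed points of the smoothing transformation.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{64} 275--301.

\textsc{Feigin, P. D. and Tweedie, R. L.} (1989). Linear functionals and Markov chains associated with Dirichlet processes.
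\textit{Math. Proc. Cambridge Philos. Soc.} \textbf{105} 579--585.

\textsc{Ferguson, T. S.} (1973). A Bayesian analysis of some nonparametric problems.
\textit{Ann. Statist.} \textbf{1} 209--230.

\textsc{Goldie, C. M.} (1991). Implicit renewal theory and tails of solutions of random equations.
\textit{Ann. Appl. Probab.} \textbf{1} 126--166.

\textsc{James, L. F.} (2003). Functionals of Dirichlet processes, the Markov Krein identity and beta-gamma processes.
arXiv:math/0310012. Revised version in \textit{Ann. Statist.} \textbf{33} (2005) 647--660.

\textsc{Letac, G. and Piccioni, M.} (2014). The Dirichlet curve of a probability in $\mathbb R^d$. arXiv:1405.4744.

\textsc{Lijoi, A. and Regazzini, E.} (2004). Means of a Dirichlet process and multiple hypergeometric functions.
\textit{Ann. Probab.} \textbf{32} 1469--1495.

\textsc{Mergny, P.} (2026). Stability of the Markov--Krein transform under classical convolutions. arXiv:2610.18436.

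\textsc{R\"osler, U.} (1992). A fixed point theorem for distributions.
\textit{Stochastic Process. Appl.} \textbf{42} 195--214.

\textsc{Ruscheweyh, S.} (1982). \textit{Convolutions in Geometric Function Theory.} Presses de l'Universit\'e de Montr\'eal.

\textsc{Ruscheweyh, S., Salinas, L. and Sugawa, T.} (2009). Completely monotone sequences and universally prestarlike functions.
\textit{Israel J. Math.} \textbf{171} 285--304.

\textsc{Sethuraman, J.} (1994). A constructive definition of Dirichlet priors.
\textit{Statist. Sinica} \textbf{4} 639--650.

\textsc{Suffridge, T. J.} (1976). Starlike functions as limits of polynomials. In
\textit{Advances in Complex Function Theory}, Lecture Notes in Math. \textbf{505}, 164--203. Springer.

\textsc{Widder, D. V.} (1941). \textit{The Laplace Transform.} Princeton University Press.

\textsc{Yamato, H.} (1984). Characteristic functions of means of distributions chosen from a Dirichlet process.
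\textit{Ann. Probab.} \textbf{12} 262--267.

\endgroup
\end{document}
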